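# An exact square-root law for the tolerable loss in quantum key distribution with single-mode Gaussian receivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The range of continuous-variable quantum key distribution is limited by channel noise and by the finite number $n$ of signals available for estimating it. In this paper, we determine the resulting limit exactly, to leading order as $n\to\infty$. We assume trusted devices, a receiver who applies a Gaussian measurement to each mode separately, and an honest thermal channel with fixed input-referred excess noise $\xi<2$. For an abort probability $\varepsilon_{\rm I}$ and a security parameter $\varepsilon_{\rm II}$ fixed in $(0,1/2)$, the critical transmissivity is
$$-\frac{2\,[\Phi^{-1}(\varepsilon_{\rm I})+\Phi^{-1}(\varepsilon_{\rm II})]}{(2-\xi)\sqrt{Jn}},$$
with $J=1$ for heterodyne detection and $J=2$ for the best Gaussian receiver. Any constant factor below this value, every fixed-length protocol gives a bounded number of key bits, whatever its source and post-processing. Any constant factor above it, and for transmissivity $\eta$ below a constant, Gaussian-modulated coherent states and two-way classical post-processing give $\Theta(n\eta)$ bits. This key is composably secure against coherent attacks, with parameter estimation included. In particular, the asymptotic key rate at high loss is linear in $\eta$ for every $\xi<2$. The prefactor in our key length is very small, and we do not optimize it.

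## I. Introduction

Continuous-variable quantum key distribution (CV-QKD) establishes a secret key using laser pulses and homodyne or heterodyne detectors [2, 3]. Composable finite-size security proofs now exist for several such protocols [5–7]. They guarantee that certain distances can be reached, but they do not say how far the same devices could reach with the best possible data processing.

Khatri, Kaur, Guha, and Wilde [1] brought second-order asymptotics to this subject. They found achievable key rates whose finite-size corrections are Gaussian quantiles of a reliability parameter and a security parameter. Their analysis assumes collective attacks and exact knowledge of the distribution of the measured data, and they pose the inclusion of parameter estimation as an open problem. This problem matters most at high loss. For a pure-loss channel of transmissivity $\eta$, their second-order approximation turns positive after order $1/\eta$ signals, whereas estimating the noise takes order $1/\eta^2$ signals [4].

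In this work, we ask for the greatest loss at which $n$ signals can produce a growing amount of key, with parameter estimation and coherent attacks accounted for. Suppose that the honest channel is thermal, with input-referred excess noise $\xi<2$, and that Bob applies a trusted Gaussian measurement to each mode separately. A protocol may abort with probability $\varepsilon_{\rm I}<1/2$ on the honest channel, and it must have security parameter $\varepsilon_{\rm II}<1/2$ against every attack. We prove that, as $n\to\infty$, the optimal key length jumps from $O(1)$ to $\Theta(\sqrt n)$ at
$$
\eta=\frac{t^*+o(1)}{\sqrt n},\qquad 
t^*:=-\frac{2\,[\Phi^{-1}(\varepsilon_{\rm I})+\Phi^{-1}(\varepsilon_{\rm II})]}{(2-\xi)\sqrt J}. \tag{1}
$$
Here $\Phi$ is the standard normal distribution function, $J=1$ for heterodyne detection, and $J=2$ when all single-mode Gaussian measurements are allowed.

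Formula (1) has a simple meaning. An intercept–resend attack adds two units of excess noise [8], and (1) is the point at which $n$ measurements can distinguish this attack from the honest channel. Thus, asymptotically, *key can be distilled as soon as this one attack can be excluded*.

Achievability is the harder direction, because it requires three things at once.

1. The post-processing must tolerate every excess noise below two.
2. Its rate must not collapse as $\eta\to0$. The usual reverse-reconciliation rate is at most the reverse coherent information [10], which is negative at high loss for every fixed $\xi>0$.
3. The proof against coherent attacks must lose nothing in the quantiles. Replacing $\varepsilon_{\rm II}$ by $\varepsilon_{\rm II}^2$, or dividing it by a de Finetti factor, would change (1).

Our protocol meets them as follows. Bob publishes each block of order $1/\eta$ outcomes up to one secret phase, which concentrates the correlations of the block into a single variable. Products of such variables set the biases of two almost random bits. These bits can be viewed as measurements of virtual qubits whose phase errors are controlled by photon numbers. Finally, the only estimate with a nonvanishing failure probability concerns photon numbers in discarded modes, so that its failure is a classical event.

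The result is asymptotic. The protocol attains the optimal threshold and the optimal order of the key length, but its constants are far too small for practical use. We do not determine the optimal second-order rate at fixed $\eta$.

Section II defines the setting and states the main theorem. Section III proves the converse. Section IV gives a distillation lemma for qubits, and Section V uses it to prove achievability. Section VI discusses earlier work, and Section VII lists open questions. An appendix verifies the properties of the detectors that we use.

## II. Tolerable loss in continuous-variable quantum key distribution

### A. Channel and receivers

We normalize quadratures to have vacuum variance one. The thermal channel $\mathcal L_{\eta,\xi}$ multiplies mean vectors by $\sqrt\eta$ and acts on covariance matrices as
$$V\mapsto\eta V+(1-\eta+\eta\xi)I .$$
In terms of the environment photon number $N_B$ used in [1], $\xi=2(1-\eta)N_B/\eta$. We write $\nu:=\xi/2$, so that the channel adds $\eta\nu$ photons on average.

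Up to a rotation and classical processing, a single-mode Gaussian measurement returns the two quadratures with independent added Gaussian noises of variances $s$ and $1/s$. Heterodyne detection is $s=1$. Homodyne detection is $s=0$, with the second outcome absent.

For achievability we use two receivers, each with a complex outcome $y$.

* For $J=1$, Bob uses heterodyne detection $\{|y\rangle\langle y|/\pi\}$.
* For $J=2$, Bob privately draws $\vartheta$ uniformly from $[0,2\pi)$ and measures $e^{-i\vartheta}\hat b+e^{i\vartheta}\hat b^\dagger$. On obtaining $q$, he records $y=e^{i\vartheta}q$.

### B. Generic protocol

In a protocol of class $J$, Alice sends $n$ modes to Bob, and they communicate freely over an authenticated public channel. Alice may use arbitrary local quantum operations. Bob measures each mode separately. In class 1 he uses heterodyne detection, and in class 2 he uses any Gaussian measurement, chosen adaptively. They either abort publicly or output keys $K,\hat K$ of a fixed length $\ell$. The protocol may depend on $\eta$ and $\xi$.

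The protocol is $\varepsilon_{\rm I}$-*reliable* if it aborts with probability at most $\varepsilon_{\rm I}$ when each mode passes through $\mathcal L_{\eta,\xi}$. It is $\varepsilon_{\rm II}$-*secure* if, for every attack,
$$
\tfrac12\big\|\rho^{\rm acc}_{K\hat KE}-\overline\Phi_{K\hat K}\otimes\rho^{\rm acc}_E\big\|_1\le\varepsilon_{\rm II}. \tag{2}
$$
Here $\rho^{\rm acc}$ is the subnormalized state on acceptance, $E$ includes the transcript, and $\overline\Phi$ describes equal, uniform keys. This is the standard composable criterion [24]. Let $\ell_J(n,\eta)$ be the largest length achieved by such a protocol.

### C. Main result

**Theorem 1.** *Fix $J\in\{1,2\}$, $\xi\in[0,2)$, and $\varepsilon_{\rm I},\varepsilon_{\rm II}\in(0,1/2)$, and define $t^*$ by (1).*

*(a) For $0<t<t^*$ there is a constant $C$ such that, for all sufficiently large $n$,*
$$\ell_J(n,\eta)\le C\qquad\text{whenever }\eta\le t/\sqrt n .$$

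*(b) For $t>t^*$ and $\bar n>0$ there are $\kappa,\eta_0>0$ such that, for all sufficiently large $n$,*
$$\ell_J(n,\eta)\ge\kappa\, n\eta\qquad\text{whenever } t/\sqrt n\le\eta\le\eta_0 .$$
*This length is attained with Gaussian-modulated coherent states of mean photon number $\bar n$, the receiver of Section II A, and classical post-processing.*

The order $n\eta$ is optimal. By [14, 15], $n$ uses of a pure-loss channel, assisted by local operations and public communication, give at most $-n\log_2(1-\eta)+C(\varepsilon)$ key bits at infidelity $\varepsilon<1$. This bound applies here because $\mathcal L_{\eta,\xi}$ is pure loss followed by a random displacement, and $\varepsilon_{\rm I}+\varepsilon_{\rm II}<1$.

**Corollary 2.** *Fix $J\in\{1,2\}$, $\xi\in[0,2)$, and $\bar n>0$. There are $\kappa,\eta_0>0$ such that, for every fixed $\eta\le\eta_0$, the devices of Theorem 1(b) achieve the key rate $\kappa\eta$ against coherent attacks. The abort probability and security parameter tend to zero as $n\to\infty$.*

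### D. Example

Take $J=2$, $\xi=0.02$, $\varepsilon_{\rm I}=10^{-2}$, and $\varepsilon_{\rm II}=10^{-10}$. Then $t^*\approx6.2$. At $n=10^{12}$, the leading term of (1) corresponds to 52 dB, or about 260 km of fiber with attenuation 0.2 dB/km. Each further factor of ten in $n$ adds 5 dB. Restricting Bob to heterodyne detection costs 1.5 dB.

## III. Converse for arbitrary sources and post-processing

Write $z_{\rm I}:=-\Phi^{-1}(\varepsilon_{\rm I})$ and $z_{\rm II}:=-\Phi^{-1}(\varepsilon_{\rm II})$. Both are positive.

**Proof of Theorem 1(a).** Let Eve heterodyne each mode and, on outcome $x$, send $|\sqrt\eta\,x\rangle$ to Bob. This realizes $\mathcal L_{\eta,2}$. Let $\mathbb P$ and $\mathbb Q$ denote probabilities under the honest channel and under this attack.

*The attack must rarely be accepted.* Given Eve's outcomes and the transcript, Alice and Bob hold a product state. Their keys therefore have a product distribution $p_kp'_{k'}$. Its overlap with the ideal distribution is
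$$\sum_k\min\{p_kp'_k,2^{-\ell}\}\le2^{-\ell/2}\sum_k\sqrt{p_kp'_k}\le2^{-\ell/2}.$$
Hence (2) implies
$$
\mathbb Q(\text{accept})\,(1-2^{-\ell/2})\le\varepsilon_{\rm II}. \tag{3}
$$

*The two channels differ only by classical noise.* Applying $\mathcal L_{\eta,\xi}$ and then the measurement with parameter $s$ is the same quantum-to-classical channel as the following one. Apply that measurement to the input, multiply its outcome by $\sqrt\eta$, and add independent Gaussian noises of variances
$$(1-\eta)(1+s^{\pm1})+\eta\xi .$$
The two descriptions have the same characteristic functions on every input. Changing $\xi$ to $2$ multiplies the noise variances by factors $1+d_\pm$, where
$$0\le d_\pm\le\frac{\eta(2-\xi)}{(1-\eta)(1+s^{\pm1})}.$$
The sum $(1+s)^{-2}+(1+s^{-1})^{-2}$ equals $1/2$ for $s=1$ and never exceeds $1$. For $\eta\le t/\sqrt n$, it follows that
$$d_+^2+d_-^2\le D^2:=\frac{Jt^2(2-\xi)^2}{2n\,(1-t/\sqrt n)^2}.$$

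In each round, adjoin a centered Gaussian variable that the protocol ignores. Give it variance $1$ under $\mathbb P$ and $1+d_0$ under $\mathbb Q$, with $d_0\ge0$ chosen so that $d_0^2+d_+^2+d_-^2=D^2$.

Let $\Lambda=\ln(d\mathbb Q/d\mathbb P)$ for the complete classical history, including all noise variables. Only the conditional laws of those variables differ. A variable with parameter $d$ contributes
$$\frac{d}{2(1+d)}g^2-\frac12\ln(1+d)$$
to $\Lambda$, where $g$ is standard normal under $\mathbb P$. This term has mean $-d^2/4+O(d^3)$, second moment $d^2/2+O(d^3)$, and third absolute moment $O(d^3)$.

Whatever the past, the contribution of one round thus has conditional characteristic function $1-(iu+u^2)D^2/4+O(D^3)$ at any fixed $u$. Since $nD^3\to0$, iterated conditioning shows that $\Lambda$ converges under $\mathbb P$ to $\mathcal N(-\sigma^2/2,\sigma^2)$, where
$$\sigma:=\tfrac12\sqrt J\,t\,(2-\xi)<z_{\rm I}+z_{\rm II}.$$
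This holds along every sequence of protocols and admissible transmissivities.

*Conclusion.* For every $\Gamma>0$, reliability gives
$$\mathbb Q(\text{accept})=\mathbb E_{\mathbb P}[e^\Lambda 1_{\rm accept}]\ge\mathbb E_{\mathbb P}\min\{e^\Lambda,\Gamma\}-\Gamma\varepsilon_{\rm I}.$$
For $\ln\Gamma=\sigma z_{\rm I}-\sigma^2/2$, the right side tends to $\Phi(z_{\rm I}-\sigma)>\varepsilon_{\rm II}$. By (3),
$$\ell\le-2\log_2\!\Big(1-\frac{\varepsilon_{\rm II}}{\Phi(z_{\rm I}-\sigma)}\Big)+o(1).\qquad\blacksquare$$

## IV. Key distillation from weakly correlated qubits

The next lemma is a form of advantage distillation [18–20], which we prove in the version we need. A qubit pair has a *phase error* if a measurement of $X\otimes X$ gives $-1$. We write $h$ for the binary entropy.

We use the leftover hash lemma [22, Section 5.5] in the following form. Suppose that a subnormalized classical–quantum state satisfies $\rho_{SE}\le2^{-H}I_S\otimes\sigma_E$ with $\operatorname{Tr}\sigma_E\le1$. Then two-universal hashing of $S$ to $\ell$ bits gives a key within trace distance $\frac12 2^{(\ell-H)/2}$ of one that is uniform and independent of $E$ and the hash function.

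**Lemma 3.** *Let $0<4\phi<\chi<1$. There are $\kappa_0,\gamma>0$ and a classical procedure on bit pairs $(S_i,S_i')_{i=1}^N$, of key length at least $\kappa_0N$ for large $N$, with the following properties.*

*(i) If the pairs are i.i.d. and $|\mathbb E(-1)^{S_i+S_i'}-\chi|\le\gamma$, the abort probability is $o(1)$.*

*(ii) Suppose that the bits come from $Z$ measurements on $N$ qubit pairs, in an arbitrary subnormalized state shared with Eve. If the event of more than $\phi N$ phase errors has weight at most $w$, then the left side of (2) is at most $2\sqrt w+o(1)$.*

*The terms $o(1)$ vanish as $N\to\infty$, uniformly in the input.*

**Proof.** Put $P=(1+\chi)/2$, so that $P-2\phi>1/2$. For even $L$, put
$$v=\tfrac13(1+\chi)^{-L},\qquad e_L=\Big(\frac{1-\chi}{1+\chi}\Big)^L=9v^2(1-\chi^2)^L .$$
Pinsker's inequality gives $1-h(\frac{1-v}2)\ge v^2/(2\ln2)$, while $h(e_L)=O(Le_L)$. We can therefore fix an even $L$ such that
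$$
3^{-1/L}P-2\phi\ge\tfrac12,\qquad e_L<\tfrac12,\qquad 4\beta:=1-h\big(\tfrac{1-v}2\big)-h(e_L)>0. \tag{4}
$$

The procedure has three steps. All hash functions are independent, uniformly random linear maps.

1. Permute the pairs at random and form $N_1=\lfloor N/L\rfloor$ groups of $L$ pairs. In each group, both parties announce the parity of their first bit with each of their other bits. Keep the group if the announcements agree. Abort unless the number $N_2$ of kept groups satisfies $P^L\le N_2/N_1\le2P^L$. The first bits of the kept groups form the raw keys.
2. Alice sends a hash of her raw key of length $\ell_1=\lceil(h(e_L)+\beta)N_2\rceil$. Bob looks for a matching string within Hamming distance $e_LN_2$ of his own. They verify it with a hash of length $\ell_2=\lceil\beta N_2\rceil$, and abort on failure.
3. They hash to $\ell=\lfloor\beta P^LN_1\rfloor$ bits.

*Property (i).* At correlation exactly $\chi$, a group is kept with probability $P^L+(1-P)^L\in(P^L,2P^L)$. A kept group has error probability strictly below $e_L$. For small $\gamma$, both statements hold with a uniform margin on $[\chi-\gamma,\chi+\gamma]$. The claim follows from the law of large numbers and a union bound over the at most $2^{h(e_L)N_2}$ candidates in step 2.

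*Property (ii).* Step 1 can be performed by measuring the operators $Z_1Z_j$ on each side. They commute with the product $\bar X$ of all $2L$ Pauli $X$ operators in a group. Imagine measuring $\bar X$ on each kept group after step 1. We claim that
$$
\Pr[\text{step 1 passes and the mean of these outcomes is below }v]\le w+o(1). \tag{5}
$$

Both $\bar X$ and the decision to keep a group are functions of the commuting observables $Z\otimes Z$ and $X\otimes X$ of its pairs. We may therefore compute (5) by first measuring every pair in the Bell basis.

Fix an outcome with at most $\phi N$ phase errors. For $j\in\{0,1\}$, let $p_j$ be the fraction of pairs with $Z\otimes Z=(-1)^j$. Let $Ng_j$ be the sum of their $X\otimes X$ values, so that $g_j\ge p_j-2\phi$. Any two groups are within total variation distance $O(L^2/N)$ of sampling with replacement. By Chebyshev's inequality, except with probability $O(1/N)$,
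$$\Big|\frac{N_2}{N_1}-p_0^L-p_1^L\Big|\le\frac{2^{-L}}3,\qquad \Big|\frac1{N_1}\sum_{\rm kept}\bar X-g_0^L-g_1^L\Big|\le\frac{2^{-L}}3 .$$
If step 1 passes, the first inequality gives $\max_jp_j\ge3^{-1/L}P$. Then $\max_jg_j\ge1/2$ by (4). Since $L$ is even, the mean of $\bar X$ over kept groups is at least $\frac23 2^{-L}/(2P^L)=v$. This proves (5).

Give Eve a purification of the qubits, which can only help her. For each passing transcript of step 1, let $\Psi$ be the resulting unnormalized vector. Write $\Psi=\sum_x\Psi_x$ according to the joint eigenvalues $x\in\{\pm1\}^{N_2}$ of the operators $\bar X$. Let $\mathcal G$ be the set of strings with mean at least $v$, and put $\widetilde\Psi=\sum_{x\in\mathcal G}\Psi_x$.

By (5) and the Cauchy–Schwarz inequality, replacing every $\Psi$ by $\widetilde\Psi$ changes the total state by at most $\sqrt{w+o(1)}$ in trace distance. It changes the left side of (2) by at most twice this amount.

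In $\Psi_x$, Alice's raw key $S$ is uniform and independent of Eve. Indeed, each $\bar X$ flips one bit of $S$, acts trivially on Eve, and preserves $\Psi_x$ up to a sign. Moreover,
$$|\widetilde\Psi\rangle\langle\widetilde\Psi|\le|\mathcal G|\sum_{x\in\mathcal G}|\Psi_x\rangle\langle\Psi_x|,\qquad|\mathcal G|\le2^{N_2h((1-v)/2)} .$$
The truncated state thus satisfies $\widetilde\rho_{SE}\le|\mathcal G|2^{-N_2}I_S\otimes\widetilde\rho_E$.

Restricting to acceptance in step 2 preserves this bound, and disclosing the two hashes costs at most $\ell_1+\ell_2$ bits. By (4),
$$\ell+\ell_1+\ell_2+\log_2|\mathcal G|-N_2\le2-\beta N_2 .$$
The leftover hash lemma gives a secrecy error of at most $2^{-\beta N_2/2}\|\Psi\|^2$ for this transcript. Unequal keys are accepted with probability at most $2^{-\beta N_2}\|\Psi\|^2$. Summing over transcripts, with $N_2\ge P^LN_1$, completes the proof. ∎

## V. A coherent-state protocol attaining the threshold

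**Proposition 4.** *Fix $J\in\{1,2\}$, $\bar n>0$, $0\le\nu<\nu_1<\nu_2<1$, and $\delta\in(0,1/2)$. There are $\kappa,\eta_0>0$ such that, for $\eta\le\eta_0$ and sufficiently large $n\eta$, the protocol below has key length at least $\kappa n\eta$. Its abort probability on $\mathcal L_{\eta,2\nu}$ is at most*
$$
\Phi\big(-(1-2\delta)(\nu_1-\nu)\,\eta\sqrt{Jn}\big)+o(1), \tag{6}
$$
*and its security parameter is at most*
$$
\Phi\big(-(1-2\delta)(\nu_2-\nu_1)\,\eta\sqrt{Jn}\big)+o(1). \tag{7}
$$

Throughout this section, $o(1)$ tends to zero as $n\eta\to\infty$, uniformly in $\eta\le\eta_0$ and in the attack. We write $\mathcal{CN}(\mu,V)$ for the circular complex Gaussian law with mean $\mu$ and variance $V$.

### A. Quantum part

Alice draws independent $\alpha_i\sim\mathcal{CN}(0,\bar n+1)$ and sends the coherent states with amplitudes $\sqrt{\bar n/(\bar n+1)}\,\bar\alpha_i$. Equivalently, she sends one mode of a two-mode squeezed vacuum and obtains $\alpha_i$ by heterodyning the other. Bob obtains outcomes $y_i$.

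The appendix verifies the following properties of both receivers.

**(R1)** There are a rotation-invariant measure $\pi_0$ on $\mathbb C$ and an isometry $W:|k\rangle\mapsto h_k\in L^2(\pi_0)$ such that a state $\psi$ has outcome density $|W\psi|^2$. For $|\omega|=1$, we have $h_k(\omega y)=\bar\omega^kh_k(y)$. In particular, the measurement of $|y|^2$ is diagonal in the photon-number basis.

**(R2)** On $|k\rangle$, we have $\mathbb E|y|^2=1+Jk$ and $\mathbb E|y|^4\le3(1+Jk)^2$. On the vacuum, $|y|^2$ has variance $J$.

**(R3)** On the honest channel, put $n_B=\eta(\bar n+\nu)$. Then $y_i$ is distributed as $\sqrt{1+Jn_B}$ times a vacuum outcome. Given $y_i$, the variable $\alpha_i$ is Gaussian with mean
$$\frac{\sqrt{\eta\bar n(\bar n+1)}}{1+Jn_B}\,\bar y_i ,$$
and its covariance is within $O(\eta)$ of that of $\mathcal{CN}(0,\bar n+1)$.

### B. Choice of constants

Fix $\nu_3\in(\nu_2,1)$. Choose $\theta>0$ so small that
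$$
\big(1+\theta(\bar n+1)\big)(\bar n+\nu_3)<\bar n+1. \tag{8}
$$
For $\tau>0$, define the bounded continuous functions
$$f(\alpha)=\alpha\,e^{-\tau|\alpha|^2},\qquad r(\alpha)=\big((1+\tau)|\alpha|^2-1\big)e^{-\tau|\alpha|^2}.$$
Let $\zeta_0\sim\mathcal{CN}\big(\sqrt{\theta\bar n(\bar n+1)},\,\bar n+1\big)$, and set
$$a=\mathbb E\,r(\zeta_0),\qquad b=\theta(\bar n+\nu_3),\qquad c=\mathbb E f(\zeta_0).$$
The number $c$ is real by symmetry. As $\tau\to0$, dominated convergence gives
$$a\to\bar n\big(1+\theta(\bar n+1)\big),\qquad c\to\sqrt{\theta\bar n(\bar n+1)} .$$
By (8), we can fix $\tau$ so that $a,c>0$ and
$$
c^2>ab. \tag{9}
$$
This is the step at which the threshold $\xi=2$ enters.

Choose an integer $m$ with $(c^2/ab)^{m/2}>24$. Then choose $\lambda>0$ so small that
$$\lambda_A:=\lambda a^{-m/2}\le\|f\|_\infty^{-m},\qquad\lambda_B:=\lambda b^{-m/2}\le1 .$$
Put $\phi=3\lambda^2$ and $\chi=\frac12\lambda_A\lambda_Bc^m$. Then $4\phi<\chi\le1/2$, so Lemma 3 provides constants $\kappa_0$ and $\gamma$. None of these choices depends on $n$ or $\eta$.

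Finally, set
$$n_0=\lceil\theta/\eta\rceil,\qquad N=\Big\lfloor\frac{\delta n}{2mn_0}\Big\rfloor,\qquad n_T=n-2Nmn_0\ge(1-\delta)n .$$
We take $\eta_0$ so small that $Jn_B\le\delta$ and $(1+\eta/\theta)^m\le5/4$ for $\eta\le\eta_0$. It will be reduced once more in Section V D. Since $N=\Theta(n\eta)$, a key of length $\kappa_0N$ has the size claimed in Proposition 4.

### C. Parameter estimation and key distillation

All public randomness is drawn after the quantum part.

1. **Sampling.** Permute the rounds uniformly at random. The last $n_T$ are *test rounds*. Divide the others into *blocks* of $n_0$ rounds, and the blocks into $2N$ *cells* of $m$ blocks each.

2. **Bob's test.** This test passes if
$$\sum_{\text{test rounds}}|y_i|^2\le n_T\big(1+J\eta(\bar n+\nu_1)\big).$$
The test rounds are then discarded.

3. **Concentration.** For each block, with outcome vector $\mathbf y\in\mathbb C^{n_0}$, Bob privately draws $\omega$ uniformly from the unit circle and announces $\mathbf u=\bar\omega\mathbf y$. Alice computes $\tilde\alpha=\sum_iu_i\alpha_i/\|\mathbf u\|$.

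4. **Alice's test.** Pair the cells. In each pair, a public fair coin selects one *check cell*, and the other is a *key cell*. This test passes if
$$\sum_{\text{check cells}}\ \prod_{j=1}^mr(\tilde\alpha_j)\le2Na^m .$$

5. **Bits.** For each key cell, Alice and Bob privately draw bits $S$ and $S'$ whose conditional biases are
$$
\mathbb E(-1)^S=\lambda_A\operatorname{Re}\prod_{j=1}^mf(\tilde\alpha_j),\qquad\mathbb E(-1)^{S'}=\lambda_B\operatorname{Re}\prod_{j=1}^m\omega_j. \tag{10}
$$

6. **Distillation.** Abort if either test failed. Otherwise apply Lemma 3 to the $N$ bit pairs.

### D. Reliability

By (R2), (R3), and the central limit theorem, Bob's test fails on the honest channel with probability
$$\Phi\Big(-\frac{(\nu_1-\nu)\,\eta\sqrt{Jn_T}}{1+Jn_B}\Big)+o(1).$$
This is bounded by (6), because $\sqrt{1-\delta}/(1+\delta)\ge1-2\delta$.

For one block, put
$$\zeta:=\omega\tilde\alpha=\sum_iy_i\alpha_i/\|\mathbf y\| .$$
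This variable is independent of $\omega$. As $\eta\to0$, we have $\eta\|\mathbf y\|^2\to\theta$ in probability, so (R3) shows that $\zeta$ converges in distribution to $\zeta_0$.

Now $r(\tilde\alpha)=r(\zeta)$ and $f(\tilde\alpha)=\bar\omega f(\zeta)$. Each term in Alice's test therefore has mean $(\mathbb E\,r(\zeta))^m\to a^m$. Averaging (10) over the uniform phases gives
$$\mathbb E(-1)^{S+S'}=\tfrac12\lambda_A\lambda_B\operatorname{Re}\big(\mathbb Ef(\zeta)\big)^m\longrightarrow\chi .$$

Reduce $\eta_0$ so that the first mean is at most $\frac32a^m$ and the second is within $\gamma$ of $\chi$. Honest cells are i.i.d. By Hoeffding's inequality and Lemma 3(i), steps 4 and 6 add only $o(1)$ to the abort probability. This proves (6).

### E. An equivalent protocol on virtual qubits

Fix an arbitrary state of Alice's retained modes, Bob's modes, and Eve. The joint state of the classical outputs and Eve depends only on the measurement operators. We may therefore implement the measurements in the following way.

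*Test rounds.* By (R1), Bob may first measure the photon number of each test mode. Call a mode *occupied* if its photon number is nonzero. Define the classical event
$$\mathcal B:=\{\text{at least }M_0:=n_T\eta(\bar n+\nu_2)\text{ test modes are occupied}\}.$$

*Bob's blocks.* Let $\Pi_k$ project a block onto total photon number $k$. Bob applies the isometry
$$
\psi\longmapsto\sum_k\big(W^{\otimes n_0}\Pi_k\psi\big)\otimes|k\rangle, \tag{11}
$$
measures the coordinate $\mathbf u$ of the first factor, and announces it. We call the second factor the *counter*.

Suppose that he then measures the phase of the counter, through the isometry $|k\rangle\mapsto\bar\omega^k$ into $L^2$ of the circle. By (R1), the amplitude of $(\mathbf u,\omega)$ is
$$\sum_k\bar\omega^k\big(W^{\otimes n_0}\Pi_k\psi\big)(\mathbf u)=\big(W^{\otimes n_0}\psi\big)(\omega\mathbf u).$$
Since $\pi_0$ is rotation invariant, this is exactly the measurement in step 3. The function $\omega$ corresponds to the counter operator
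$$G=\sum_k|k\rangle\langle k+1|,\qquad G^\dagger G=I-|0\rangle\langle0| .$$

*Alice's blocks.* After receiving $\mathbf u$, Alice isolates the mode $\hat a=\sum_iu_i\hat a_i/\|\mathbf u\|$ by a passive linear transformation. Heterodyning it gives $\tilde\alpha$. Let $\hat n=\hat a^\dagger\hat a$. Integration against $|\alpha\rangle\langle\alpha|\,d^2\alpha/\pi$ turns $f$ and $r$ into the operators
$$F=\hat a\,(1+\tau)^{-\hat n-1},\qquad R=\hat n\,(1+\tau)^{-\hat n-1}.$$
In particular,
$$
F^\dagger F=\hat n\,(1+\tau)^{-2\hat n-2}\le R. \tag{12}
$$

*Key cells.* For an operator $T$ with $\|T\|\le1$, define the isometry
$$V_T\psi=\frac1{\sqrt2}\Big[\big(|+\rangle\otimes\psi+|-\rangle\otimes T\psi\big)\otimes|0\rangle+|+\rangle\otimes\sqrt{I-T^\dagger T}\,\psi\otimes|1\rangle\Big].$$
Its first qubit satisfies
$$
V_T^\dagger ZV_T=\tfrac12(T+T^\dagger),\qquad V_T^\dagger|-\rangle\langle-|V_T=\tfrac12T^\dagger T. \tag{13}
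$$
On each key cell, Alice applies this isometry with $T=\lambda_AF^{\otimes m}$, and Bob with $T=\lambda_BG^{\otimes m}$. Both operators are contractions by the choice of $\lambda$. By (13), measuring $Z$ on the two qubits reproduces (10).

### F. Security against coherent attacks

We bound separately the weight of the event $\mathcal B$ and the phase errors on its complement.

**Lemma 5.** *For every input state, the probability that $\mathcal B$ occurs and Bob's test passes is bounded by (7).*

**Proof.** Condition on the photon numbers $k_i$ of the test modes, of which $M'\ge M_0$ are nonzero. The variables $|y_i|^2$ are then independent.

For an occupied mode, $|y_i|^2$ is at least $(1+J)|y_i|^2/(1+Jk_i)$. By (R2), the latter has mean $1+J$ and variance at most $18$. Except with probability $18/\sqrt{M'}=o(1)$, the occupied modes therefore contribute at least $(1+J)M'-(M')^{3/4}$ to the test.

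Let $\Sigma$ be the sum of $|y_i|^2-1$ over the $n'=n_T-M'$ vacuum modes. The function $Jx-x^{3/4}$ increases for $x\ge1$. Outside the exceptional event, passing the test thus requires
$$\Sigma\le Jn_T\eta(\bar n+\nu_1)-JM_0+M_0^{3/4}\le-\frac{Jn_T\eta(\nu_2-\nu_1)}{1+\delta}$$
for large $n\eta$.

If $n'\le n\eta$, this has probability $O(1/(n\eta))$ by Chebyshev's inequality. Otherwise, the central limit theorem applies to $\Sigma/\sqrt{Jn'}$, uniformly in the threshold. Since $(1-\delta)n\le n_T$ and $n'\le n_T$, it gives (7). ∎

**Lemma 6.** *Suppose that all virtual qubits are measured in the $X$ basis. For every input state, the probability that $\mathcal B$ does not occur, Alice's test passes, and there are more than $\phi N$ phase errors is $o(1)$.*

**Proof.** Let $C_A$ and $C_B$ count the outcomes $|-\rangle$ of Alice and Bob. There are at most $C_A+C_B$ phase errors, and $\phi N=3\lambda^2N$.

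*Alice's count.* Condition on the permutation and the announcements in step 3. Treat the pairs of cells one after another, tossing each coin when its pair is reached. For the $i$th pair, put
$$D_i=1\{\text{Alice's key qubit gives }|-\rangle\}-\tfrac12\lambda_A^2\prod_{j=1}^mr(\tilde\alpha_j),$$
where the product refers to the check cell.

Average over the coin. By (13), the operator giving the expectation of $D_i$ is the sum, over the two cells, of
$$\tfrac14\lambda_A^2\big[(F^\dagger F)^{\otimes m}-R^{\otimes m}\big].$$
This is negative semidefinite by (12). Thus $D_i$ has nonpositive conditional mean given all earlier outcomes, however the cells are entangled. The $D_i$ are bounded by a constant.

If Alice's test passes and $C_A>2\lambda^2N$, then $\sum_iD_i>\lambda^2N$. By Azuma's inequality, this has probability $e^{-\Omega(N)}$.

*Bob's count.* By (11) and (13), the operator for Bob's outcome $|-\rangle$ on a cell, after integrating over its announcements, is
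$$\tfrac12\lambda_B^2\,(I-\Pi_0)^{\otimes m}.$$
It is diagonal in the photon-number basis. To compute the joint law of $\mathcal B$ and $C_B$, we may therefore measure all $n$ photon numbers before the permutation. Let $M$ modes be occupied.

Suppose first that $M\ge n\eta(\bar n+\nu_3)$. The number of occupied test modes is hypergeometric, with mean at least $n_T\eta(\bar n+\nu_3)$ and variance at most its mean. Since $\nu_3>\nu_2$, the event $\mathcal B$ occurs with probability $1-o(1)$.

Suppose instead that $M<n\eta(\bar n+\nu_3)$. By a union bound over the choice of one mode in each block, any $j$ specified blocks all contain photons with probability at most $(n_0M/n)^j$. Hence any $j$ specified key cells all give $|-\rangle$ with probability at most $p^j$, where
$$p=\tfrac12\lambda_B^2\Big(\frac{n_0M}n\Big)^m\le\tfrac12\lambda^2\Big(1+\frac\eta\theta\Big)^m\le\tfrac58\lambda^2 .$$
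Expanding $2^{C_B}$ as a sum over subsets of key cells gives $\mathbb E\,2^{C_B}\le(1+p)^N$. Markov's inequality now yields
$$\Pr[C_B>\lambda^2N]\le e^{-(\ln2-5/8)\lambda^2N}=o(1).\qquad\blacksquare$$

**Proof of Proposition 4.** The key length and (6) were established above. Because $\mathcal B$ is a classical event, the accepted state is the sum of a part on $\mathcal B$ and a part on its complement.

The first part contributes at most its trace to (2). Lemma 5 bounds this trace by (7), with no square root.

The second part is the output of Lemma 3 on a subnormalized state of the virtual qubits and Eve. By Lemma 6, that state has $w=o(1)$, so its contribution is $o(1)$. The triangle inequality gives (7). ∎

**Proof of Theorem 1(b).** The condition $t>t^*$ says that $t\sqrt J(1-\nu)>z_{\rm I}+z_{\rm II}$. We can therefore choose $\nu<\nu_1<\nu_2<1$ and $\delta\in(0,1/2)$ with
$$(1-2\delta)(\nu_1-\nu)\,t\sqrt J>z_{\rm I},\qquad(1-2\delta)(\nu_2-\nu_1)\,t\sqrt J>z_{\rm II}.$$
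If $\eta\ge t/\sqrt n$, then $n\eta\ge t\sqrt n\to\infty$. For large $n$, the bounds (6) and (7) are thus below $\varepsilon_{\rm I}$ and $\varepsilon_{\rm II}$. ∎

**Proof of Corollary 2.** Apply Proposition 4 with any admissible $\nu_1,\nu_2,\delta$. At fixed $\eta$, both (6) and (7) tend to zero. ∎

## VI. Discussion of earlier work

The intercept–resend limit $\xi=2$ for coherent states appears in [8], and the necessity of entanglement in general was shown in [9]. Leverrier, Grosshans, and Grangier [4] identified an estimation error of order $1/(\eta\sqrt n)$ in $\xi$ as the dominant finite-size effect. The scale of (1) is therefore not new. Section III turns it into a bound on all protocols in our classes, and Section V attains that bound, including its constant. The finite-size proofs in [5–7] analyze particular forms of post-processing.

Mele, Lami, and Giovannetti [11] proved that every single-mode Gaussian channel that is not entanglement breaking has positive secret-key capacity. Their protocols rely on entanglement distillation with non-Gaussian operations. Navascués *et al.* [12] obtained key by Gaussian operations from all Gaussian states with nonpositive partial transpose against restricted attacks, and from sufficiently entangled ones against general attacks. Gaussian post-selection [13] extends the range of CV-QKD at the price of a success probability. We know of no earlier analysis that retains a rate linear in $\eta$ for all $\xi<2$ with Gaussian receivers.

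Several of our ingredients come from earlier work.

* Step 3 is a variant of multidimensional reconciliation [17], in which a complex phase is hidden and the dimension grows as $1/\eta$.
* Inequality (9) is a violation of the Hillery–Zubairy separability condition $|\langle F\otimes G\rangle|^2\le\langle F^\dagger F\rangle\langle G^\dagger G\rangle$ [16]. Taking products over $m$ blocks amplifies the violation until advantage distillation applies.
* Lemma 3 combines the methods of [18–20] with the phase-error approach of [26] and the superposition bound of [21].
* Bounded functions of heterodyne outcomes, together with Azuma's inequality, were used for finite-size security in [23].

That excluding the intercept–resend attack suffices is a property of this setting, and does not hold for QKD in general. In the standard BB84 and six-state protocols, classical key distillation stops strictly before the entanglement limit [25].

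## VII. Conclusion

We have determined, to leading order in the blocklength, the greatest loss that QKD with single-mode Gaussian receivers can tolerate over a thermal channel of fixed excess noise $\xi<2$. The answer includes parameter estimation and coherent attacks. The converse allows arbitrary sources and post-processing, while coherent states suffice for achievability.

Several questions remain. The most important is the optimal prefactor of $n\eta$, together with a protocol that approaches (1) at realistic blocklengths. It would also be useful to know the threshold when public communication is one-way, or when Bob must disclose his homodyne phase. Finally, we have not treated Gaussian receivers that measure many modes jointly.

## References

1. S. Khatri, E. Kaur, S. Guha, and M. M. Wilde, "Second-order coding rates for key distillation in quantum key distribution," arXiv:1910.03883.
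2. F. Grosshans and P. Grangier, Phys. Rev. Lett. **88**, 057902 (2002).
3. C. Weedbrook *et al.*, Phys. Rev. Lett. **93**, 170504 (2004).
4. A. Leverrier, F. Grosshans, and P. Grangier, Phys. Rev. A **81**, 062343 (2010).
5. A. Leverrier, Phys. Rev. Lett. **114**, 070501 (2015); **118**, 200501 (2017).
6. "Finite-key security of Gaussian-modulated CVQKD without active symmetrisation," arXiv:2612.19372.
7. L. Kamin, I. George, J. Burniston, and F. Kanitschar, arXiv:2609.16105.
8. R. Namiki and T. Hirano, Phys. Rev. Lett. **92**, 117901 (2004).
9. M. Curty, M. Lewenstein, and N. Lütkenhaus, Phys. Rev. Lett. **92**, 217903 (2004).
10. S. Pirandola, R. García-Patrón, S. L. Braunstein, and S. Lloyd, Phys. Rev. Lett. **102**, 050503 (2009).
11. F. A. Mele, L. Lami, and V. Giovannetti, arXiv:2303.12867.
12. M. Navascués, J. Bae, J. I. Cirac, M. Lewenstein, A. Sanpera, and A. Acín, arXiv:quant-ph/0405047.
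13. J. Fiurášek and N. J. Cerf, Phys. Rev. A **86**, 060302 (2012); N. Walk, T. C. Ralph, T. Symul, and P. K. Lam, Phys. Rev. A **87**, 020303 (2013).
14. S. Pirandola, R. Laurenza, C. Ottaviani, and L. Banchi, Nat. Commun. **8**, 15043 (2017).
15. M. M. Wilde, M. Tomamichel, and M. Berta, IEEE Trans. Inf. Theory **63**, 1792 (2017).
16. M. Hillery and M. S. Zubairy, Phys. Rev. Lett. **96**, 050503 (2006).
17. A. Leverrier, R. Alléaume, J. Boutros, G. Zémor, and P. Grangier, Phys. Rev. A **77**, 042325 (2008).
18. U. M. Maurer, IEEE Trans. Inf. Theory **39**, 733 (1993).
19. D. Gottesman and H.-K. Lo, IEEE Trans. Inf. Theory **49**, 457 (2003).
20. H. F. Chau, Phys. Rev. A **66**, 060302 (2002).
21. N. J. Bouman and S. Fehr, "Sampling in a quantum population, and applications," CRYPTO 2010.
22. R. Renner, *Security of Quantum Key Distribution*, PhD thesis, arXiv:quant-ph/0512258.
23. T. Matsuura, K. Maeda, T. Sasaki, and M. Koashi, Nat. Commun. **12**, 252 (2021).
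24. C. Portmann and R. Renner, arXiv:1409.3525.
25. S. Sun, D. Bhatti, and D. Elkouss, arXiv:2611.37185.
26. P. W. Shor and J. Preskill, Phys. Rev. Lett. **85**, 441 (2000).

## Appendix A: Properties of the two receivers

*Heterodyne detection.* Take $\pi_0=\mathcal{CN}(0,1)$ and $h_k(y)=\bar y^k/\sqrt{k!}$. On $|k\rangle$, the variable $|y|^2$ has the gamma distribution of shape $k+1$. Its first two moments are $k+1$ and $(k+1)(k+2)$. This gives (R1) and (R2) for $J=1$.

*Homodyne detection.* Let $\pi_0$ be the law of $e^{i\vartheta}q$, with $\vartheta$ uniform and $q$ standard normal. Take
$$h_k(e^{i\vartheta}q)=e^{-ik\vartheta}\,\mathrm{He}_k(q)/\sqrt{k!},$$
where $\mathrm{He}_k$ is the probabilists' Hermite polynomial. This is well defined because $\mathrm{He}_k$ has parity $(-1)^k$. On $|k\rangle$, the second and fourth quadrature moments are $2k+1$ and $6k^2+6k+3$. This gives (R1) and (R2) for $J=2$.

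In both cases, $\bar h_jh_k$ integrates to zero over every rotation-invariant set when $j\ne k$. The measurement of $|y|^2$ is therefore diagonal in the photon-number basis.

*Honest statistics.* Bob's mode is thermal with mean photon number $n_B$, which gives the law of $y_i$ in (R3). The joint state is centered and Gaussian, with
$$\langle\hat a_i\hat b_i\rangle=\mu:=\sqrt{\eta\bar n(\bar n+1)},\qquad\langle\hat a_i\hat b_i^\dagger\rangle=0 .$$
For heterodyne detection, $\mathbb E[\alpha_iy_i]=\mu$ and $\mathbb E|y_i|^2=1+n_B$. For homodyne detection at angle $\vartheta$, $\mathbb E[\alpha_iq]=e^{-i\vartheta}\mu$ and $\mathbb Eq^2=1+2n_B$.

Gaussian conditioning gives the mean $\mu\bar y_i/(1+Jn_B)$ in both cases. It changes the covariance of $\alpha_i$ by $O(\mu^2)=O(\eta)$. This proves (R3).
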